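# DENSITIES OF CONSENSUS WEIGHTS OVER MARKOVIAN NETWORKS WITH DECREASING STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law of the limit of backward products of the stochastic matrices $I+a_tB_{\theta_t}$. Here $\theta_t$ is a finite ergodic Markov chain, the union graph has a spanning tree, the factors are invertible, and the step sizes tend to zero in a mildly regular way. The common row of the limit gives the weights of the agents in the consensus value. We assume either a controllability condition, or a weaker Lie bracket condition together with a difference condition on $a_t$. The weight vector then has a continuous density if $a_t=o(1/\log t)$, and a $C^\infty$ density if $a_t=o(t^{-1/2})$. Two-agent examples show that neither order can be replaced by a larger one. The bracket condition is also necessary for gossip-type networks in which every mode can repeat. Applications are given to pairwise gossip and to token scheduled averaging on connected nonbipartite graphs.

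**Key words.** backward product, Bernoulli convolution, consensus value, Hörmander condition, Markovian switch, stochastic approximation

**AMS subject classifications.** 93E03, 60B20, 60E10, 60J10, 62L20

## 1. Introduction

Over a random directed network, the value on which the agents agree is itself random. Its mean and variance have been studied for independent networks [13, 16], and its distribution is raised as an open problem in [13].

For stochastic approximation algorithms, Huang [7] reduced mean square consensus to ergodicity of the backward products of the noiseless system. Huang, Li, and Zhang [8] proved this ergodicity for
$$X_{t+1}=(I+a_tB_{\theta_t})X_t,\qquad t\ge0,\tag{1.1}$$
when $\theta_t$ is a finite ergodic Markov chain, the union graph has a spanning tree, $\sum a_t=\infty$, and $\sum a_t^2<\infty$. All agents therefore converge to $\nu X_0$, where $\nu$ is a random probability vector.

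We ask whether $\nu$ has a density. Each finite product takes finitely many values, so there is no continuous source of randomness. Already for two agents, the weight of the first can be
$$\sum_{t\ge0}z_t\,a_t\prod_{s<t}(1-a_s),\qquad z_t\in\{0,1\}\ \text{independent}.\tag{1.2}$$
For a constant step size this is a Bernoulli convolution, which may be singular [6] or absolutely continuous [15].

For decreasing step sizes, the answer is governed by two classical conditions of stochastic approximation. Assume the regularity and rank conditions of section 2. The condition that $\sum e^{-c/a_t}<\infty$ for all $c>0$ [2, 11], which here means $a_t=o(1/\log t)$, gives a continuous density. The condition $\sum a_t^2<\infty$, and more generally $a_t=o(t^{-1/2})$, gives a $C^\infty$ density. We construct counterexamples beyond both orders.

The closest earlier results concern scalar series of independent terms, such as those in [14]. For $\sum\pm\lambda^{t^\beta}$, Wintner's method of counting small factors in the Fourier product gives a smooth density when $\beta<1/2$. For all $\beta<1$, Björklund and Schnellmann [4] obtain absolute continuity for almost every $\lambda$. Our two-agent case gives a continuous density for every $\lambda,\beta\in(0,1)$.

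For stationary products of finitely many noncommuting maps, densities are obtained under arithmetic or separation hypotheses in [5, 9, 10] and in the recent announcement [12]. Our nonstationary setting needs no such hypothesis, and it allows any dimension and nonconformal contraction. Lie bracket conditions give densities for randomly switched flows in [1, 3], where the switching times supply a density from the start.

The main device is a pair of short switching words whose products differ by $a_t^m$ times an iterated bracket. Such words are built by doubling, as in the Prouhet–Thue–Morse construction. A typical path offers on the order of $1/a_t$ independent opportunities to exchange them within one short window. This makes the Fourier transform exponentially small on an annulus. Extracting independent increments by conditioning, and summing estimates over scales, are ideas used by Kittle [9] and by Kittle and Kogler [10]. Here we carry out the summation in the supremum norm, using positivity.

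The following notation is used. The vector $1_n$ is a column of ones, and $e_i$ is the $i$th unit column. For row vectors, let
$$\Pi=\{y:y1_n=1\},\qquad V=\{v:v1_n=0\},\qquad \Sigma_r=\{y\in\Pi:|y|_1\le r\}.$$
Each $\Sigma_r$ is invariant under stochastic matrices. Densities refer to Lebesgue measure on $\Pi$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximal absolute row sum. For a column $x$, $[x]$ is its distance from $\mathbb R1_n$.

For a measure $f$ on $\Pi$ or $V$, let $\hat f(x)=\int e^{\mathrm iyx}f(dy)$. Its modulus depends only on $x$ modulo $1_n$, and inversion integrals run over $V^T$. The symbol $\varepsilon_t$ denotes a bound of the form $Ce^{-c/a_t}$, so it absorbs powers of $1/a_t$. The positive constants $C,c$ may change from line to line. They never depend on time indices or on $x,y$.

Section 2 describes the model, and section 3 states the results. Section 4 constructs the words, section 5 proves smoothness, and section 6 proves continuity. Section 7 gives the counterexamples, section 8 the applications, and section 9 some remaining questions.

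## 2. The model and the rank conditions

### 2.1. The consensus weights

Let $\{\theta_t\}$ be a Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{lk}$. We write $P_{t,l}$ and $E_{t,l}$ for the chain started from $\theta_t=l$. Let $B_1,\dots,B_N$ be $n\times n$ matrices, $n\ge2$, with zero row sums and nonnegative off-diagonal entries. The graph of $B_l$ has the edge $(j,i)$ when $B_l(i,j)>0$. For step sizes $a_t>0$, denote
$$\Psi_{u,t}=(I+a_{u-1}B_{\theta_{u-1}})\cdots(I+a_tB_{\theta_t}),\qquad \sigma_t=\sum_{s<t}a_s.$$

A *profile* is a positive nonincreasing sequence $\alpha_t\to0$ with $\sup_t(\alpha_{t+1}^{-1}-\alpha_t^{-1})<\infty$. Our standing assumptions are as follows.

**(A1)** Each $I+a_tB_l$ is stochastic and invertible, and $a_t/\alpha_t\to1$ for some profile $\alpha_t$.

**(A2)** The chain is irreducible and aperiodic, with stationary distribution $\pi$.

**(A3)** The union of the graphs of $B_1,\dots,B_N$ has a spanning tree.

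Since $1\le\alpha_t/\alpha_{t+1}\le1+C\alpha_t$, we have $a_{t+1}/a_t\to1$, $a_t\ge c/(t+1)$, and, for large $t$,
$$\tfrac12e^{-C(\sigma_s-\sigma_t)}\le a_s/a_t\le2,\qquad s\ge t.\tag{2.1}$$
One step of (1.1) changes $[X_t]$ by a factor $1+O(a_t)$. Together with invertibility, this gives
$$[\Psi_{u,t}x]\ge ce^{-C(\sigma_u-\sigma_t)}[x].\tag{2.2}$$

Let $\bar B=\sum_l\pi_lB_l$. By (A3), the map $v\mapsto v\bar B$ is Hurwitz on $V$. Moreover $e^{s\bar B}\to1_n\bar\nu$, where $\bar\nu$ is the probability vector with $\bar\nu\bar B=0$. We use the following form of the standard averaging principle [2, 11].

**Lemma 2.1.** *Assume* (A1)–(A3), *and fix $h,T>0$.*

(i) *With $P_{t,l}$-probability at least $1-\varepsilon_t$, we have $\|\Psi_{u,t}-e^{(\sigma_u-\sigma_t)\bar B}\|\le h$ whenever $0\le\sigma_u-\sigma_t\le T$.*

(ii) *There is $T_h$ such that, with $P_{t,l}$-probability at least $1-\varepsilon_t$, we have $\|\Psi_{u,t}-1_n\bar\nu\|\le h$ whenever $\sigma_u-\sigma_t\ge T_h$.*

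(iii) *Almost surely, $\Psi_{u,t}\to1_n\nu_t$ as $u\to\infty$, for a random $\nu_t\in\Sigma_1$.*

*Proof.* See Appendix A. ∎

For square summable step sizes, part (iii) is contained in [8, Theorem 3.1]. We write $\nu=\nu_0$. Note that $\nu_s=\nu_t\Psi_{t,s}$ for $s\le t$.

### 2.2. Loops and brackets

A *loop* is a word $w=(w_0,\dots,w_{\ell-1})$ with $w_0=1$ and
$$p(w):=p_{w_0w_1}\cdots p_{w_{\ell-1}1}>0.$$
Concatenations of loops are loops. Denote $|w|=\ell$ and $S_w=\sum_jB_{w_j}$. If $W$ is a random excursion from state 1, the cycle formula for $\pi$ gives $\bar B=ES_W/E|W|$. Hence
$$\bar B\ \text{lies in the affine hull of the matrices }S_w/|w|.\tag{2.3}$$

Let $\mathfrak g$ be the Lie algebra generated by the $S_w$, with $[Y,Z]=YZ-ZY$. The sum of the $B_l$ along any closed path of the chain is a difference of two loop sums. In particular, $B_l\in\mathfrak g$ if $p_{ll}>0$. We introduce conditions of Kalman type and of Hörmander type.

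**(K)** The vectors $\bar\nu S_w\bar B^j$, for loops $w$ and $j\ge0$, span $V$.

**(H)** $\bar\nu\mathfrak g:=\{\bar\nu Y:Y\in\mathfrak g\}=V$.

Since $\bar\nu[Y,\bar B]=\bar\nu Y\bar B$, condition (K) implies (H). To use (H), we need more regularity of the step sizes. Denote $(Df)_t=(f_{t+1}-f_t)/a_t$.

**(D)** The sequence $g_t=(a_{t+1}-a_t)/a_t^2$ has a finite limit $g_\infty$, and $(D^jg)_t\to0$ for every $j\ge1$.

Necessarily $g_\infty\le0$. Condition (D) holds if, for large $t$, $a_t=ct^{-\gamma}$ with $0<\gamma\le1$, or $a_t=c(\log t)^{-\beta}$ with $\beta>0$. Our last assumption is the following.

**(A4)** Either (K) holds, or both (H) and (D) hold.

## 3. Existence and smoothness of the density

**Theorem 3.1.** *Assume* (A1)–(A4). *If $a_t=o(1/\log t)$, then $\nu$ has a continuous density on $\Pi$.*

**Theorem 3.2.** *Assume* (A1)–(A4).

(i) *If $a_t=o(t^{-1/2})$, in particular if $\sum a_t^2<\infty$, then $\nu$ has a $C^\infty$ density on $\Pi$.*

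(ii) *If $t^\gamma a_t$ has a finite positive limit, then for $[x]\ge2$,*
$$|Ee^{\mathrm i\nu x}|\le\begin{cases}C\exp\big(-c(\log[x])^{\gamma/(1-\gamma)}\big),&0<\gamma<1,\\ C\exp\big(-[x]^{c}\big),&\gamma=1.\end{cases}$$

These densities have compact support. Hence the consensus value $\nu X_0$ has a density of the same regularity for every deterministic $X_0\notin\mathbb R1_n$.

To discuss sharpness, take independent modes and
$$B_1=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}-1&1\\0&0\end{pmatrix},\qquad P(\theta_t=1)=p\in(0,1).\tag{3.1}$$
This model satisfies (A2), (A3), and (K). Its factors are stochastic and invertible when $0<a_t<1$.

**Theorem 3.3.** *Consider* (3.1) *with $p=1/3$, and let $\alpha_t$ be any profile.*

(i) *If $\alpha_t\sqrt t\to\infty$, there are step sizes $a_t\sim\alpha_t$ in $(0,1)$ for which $\nu$ has no Hölder continuous density.*

(ii) *If $\alpha_t\log t\to\infty$, there are step sizes $a_t\sim\alpha_t$ in $(0,1)$ for which the law of $\nu$ is singular.*

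Next, let $\mathfrak g^+\supset\mathfrak g$ be the Lie algebra generated by all powers $B_l^j$, $j\ge1$.

**Theorem 3.4.** *Assume* (A1)–(A3).

(i) *If $\bar\nu\mathfrak g^+\ne V$, then $\nu$ lies almost surely in a fixed proper algebraic subset of $\Pi$.*

(ii) *Suppose that $p_{ll}>0$ and $B_l^2\in\mathbb RB_l$ for all $l$, that* (D) *holds, and that $a_t=o(1/\log t)$. Then $\nu$ has a density if and only if* (H) *holds.*

The proof is in Appendix B. The relation $B_l^2\in\mathbb RB_l$ holds for both pairwise and broadcast gossip.

### 3.1. Random series

In the model (3.1), the first coordinate of $\nu$ is (1.2) with $z_t=1_{\{\theta_t=1\}}$. Thus, for any summable sequence $r_t>0$,
$$a_t=\frac{r_t}{\sum_{s\ge t}r_s}\qquad\text{gives}\qquad\nu e_1=\frac{\sum_tr_tz_t}{\sum_tr_t}.\tag{3.2}$$

**Corollary 3.5.** *For all $\lambda,\beta\in(0,1)$, the series $\sum_{t\ge1}\pm\lambda^{t^\beta}$ with independent fair signs has a continuous density.*

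*Proof.* Take $p=1/2$ and $r_t=\lambda^{(t+1)^\beta}$. Then $a_t\sim\beta\log(1/\lambda)\,t^{\beta-1}$, and Theorem 3.1 applies. ∎

## 4. Exchanges of loops

Assume (A1)–(A4) in sections 4–6. For a loop $w$ of length $\ell$, denote
$$A_w(t)=(I+a_{t+\ell-1}B_{w_{\ell-1}})\cdots(I+a_tB_{w_0}).$$
An *exchange of order $m$ with leading term $Y$* is a pair $(w,w')$ of loops of equal length such that
$$\Delta(t):=A_{w'}(t)-A_w(t)=a_t^m\,(Y+o(1)).\tag{4.1}$$
Exchanges of different orders act at different frequencies. It is therefore important that a single order suffices for all directions.

**Lemma 4.1.** *There are $m\ge1$ and finitely many exchanges of order $m$, with leading terms $Y_i$, such that the vectors $\bar\nu Y_i\bar B^j$, $j\ge0$, span $V$.*

*Proof.* Step 1. Denote $S^\circ_\omega=S_\omega/|\omega|-\bar B$. Given loops $\omega,\omega'$, repeat each as many times as the length of the other. This gives an exchange of order 1 with leading term $|\omega||\omega'|(S^\circ_{\omega'}-S^\circ_\omega)$. By (2.3), the span of these terms contains every $S_\omega^\circ$. Since $\bar\nu S^\circ_\omega=\bar\nu S_\omega/|\omega|$, condition (K) gives the lemma with $m=1$.

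Step 2. Now assume (H) and (D). Let $\mathcal R$ be the algebra of sequences that are real polynomials in $a,g,Dg,D^2g,\dots$. We have $Da=ag$ and
$$D(ff')=f\,Df'+f'\,Df+a\,(Df)(Df').$$
Thus each $f\in\mathcal R$ converges, $Df\in\mathcal R$, and $Df\to0$.

We also have $a_{t+1}=a_t(1+a_tg_t)$ and $f_{t+1}=f_t+a_t(Df)_t$. Induction on $b$ gives, for $f\in\mathcal R$,
$$a_{t+b}^mf_{t+b}=a_t^mf_t+a_t^{m+1}\tilde f_t,\qquad\tilde f\in\mathcal R,\quad\lim\tilde f=bmg_\infty\lim f.\tag{4.2}$$
In particular, $a_t^{-1}(A_w(t+b)-I)$ has entries in $\mathcal R$ and tends to $S_w$.

Call an exchange *regular* if $a_t^{-m}\Delta(t)$ has entries in $\mathcal R$. Let $\mathfrak h_m$ be the span of the leading terms of the regular exchanges of order $m$. By Step 1, $S^\circ_\omega\in\mathfrak h_1$.

Step 3. Let $(w,w')$ be a regular exchange satisfying (4.1). Let $\omega$ be a loop or the empty word, and set $b=|w|+|\omega|$. Then
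$$A_{w\omega w'}(t)-A_{w'\omega w}(t)=\Delta(t+b)A_{w\omega}(t)-A_{\omega w}(t+|w|)\Delta(t).$$
By (4.2), this defines a regular exchange of order $m+1$ with leading term
$$[Y,S_w+S_\omega]+bmg_\infty Y.$$
Subtract the term for the empty word and divide by $|\omega|$. This shows that $[Y,S_\omega/|\omega|]+mg_\infty Y\in\mathfrak h_{m+1}$. By (2.3) and linearity,
$$[Y,\bar B]+mg_\infty Y\in\mathfrak h_{m+1},\qquad[Y,S^\circ_\omega]\in\mathfrak h_{m+1}\qquad\text{for all }Y\in\mathfrak h_m.\tag{4.3}$$

Step 4. The space $\mathfrak h=\sum_m\mathfrak h_m$ contains every $S_\omega^\circ$. By (4.3), it is stable under brackets with $\bar B$ and the $S^\circ_\omega$, which generate $\mathfrak g$. Hence $\mathfrak g\subset\mathfrak h+\mathbb R\bar B$, and (H) gives $\bar\nu\mathfrak h=V$.

Let $V_m$ be the smallest $\bar B$-invariant subspace containing $\bar\nu\mathfrak h_m$. Multiplying the first relation of (4.3) by $\bar\nu$, we obtain
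$$V_{m+1}\supset V_m(\bar B+mg_\infty I)=V_m.$$
The equality holds because $\bar B+mg_\infty I$ is Hurwitz on $V$. The spaces $V_m$ increase and their sum is $V$, so one of them equals $V$. ∎

## 5. The Fourier estimate on an annulus

The exponent $y\Psi_{u,t}x$ depends nonlinearly on the exchanges. The next lemma, which is the first step of a Mayer expansion, controls this dependence.

**Lemma 5.1.** *Let $z_1,\dots,z_L\in\{0,1\}$ be independent, and let $F=\sum_{\Lambda\subset\{1,\dots,L\}}F_\Lambda\prod_{j\in\Lambda}z_j$ have real coefficients. Suppose that $|E\exp(\mathrm iF_{\{j\}}z_j)|\le q$ for all $j$, where $1/2\le q\le1$. Then*
$$|Ee^{\mathrm iF}|\le q^L\exp\Big(\sum_{|\Lambda|\ge2}2^{|\Lambda|}|F_\Lambda|\Big).$$

*Proof.* Write
$$e^{\mathrm iF}=e^{\mathrm iF_\emptyset}\prod_je^{\mathrm iF_{\{j\}}z_j}\prod_{|\Lambda|\ge2}\Big(1+(e^{\mathrm iF_\Lambda}-1)\prod_{j\in\Lambda}z_j\Big),$$
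and expand the last product. Consider the term indexed by a family $\mathcal A$ of sets. Each index outside $\bigcup\mathcal A$ contributes an independent factor whose mean has modulus at most $q$. So the expectation of this term has modulus at most $q^L\prod_{\Lambda\in\mathcal A}2^{|\Lambda|}|F_\Lambda|$. Summing over $\mathcal A$ proves the lemma. ∎

**Proposition 5.2.** *Let $m$ be as in Lemma* 4.1. *There are $\delta,T>0$ such that, with $R_t=\delta a_t^{-m}$,*
$$|E_{t,l}\exp(\mathrm iy\Psi_{u,t}x)|\le\varepsilon_t\qquad\text{and}\qquad|E_{t,l}\exp(\mathrm i\nu_tx)|\le\varepsilon_t$$
*whenever $y\in\Sigma_6$, $\sigma_u-\sigma_t\ge T$, and $R_t/4\le[x]\le4R_t$.*

*Proof.* The second bound follows from the first as $u\to\infty$. We may take $t$ large and $x\in V^T$.

Step 1. By Lemma 4.1, for $x\ne0$ the functions $s\mapsto\bar\nu Y_ie^{s\bar B}x$ cannot all vanish on $[0,1]$. By compactness, there is $c_0>0$ such that for each $x$ we can select one of the exchanges, say $(w,w')$ with leading term $Y$, and $s_0\in[0,1]$ with
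$$|\bar\nu Ye^{s_0\bar B}x|\ge2c_0|x|.\tag{5.1}$$
Choose $C_1$ such that $\|\Delta(s)\|\le C_1a_t^m$ for all $s\ge t$ and all the exchanges of Lemma 4.1. Set $\delta=1/(24C_1)$.

Let $h\in(0,1/2]$ be a constant to be fixed in Step 4, and put $T=T_h+3$. Let $t_1$ be the first time from $t$ on with $\sigma_{t_1}-\sigma_t\ge s_0$. Starting at $t_1$, mark
$$M=\lfloor h/(|w|a_t)\rfloor$$
consecutive blocks of length $|w|$. They fill a window $[t_1,t_2)$, and $\sigma_{t_2}-\sigma_{t_1}\le2h$ by (2.1).

Step 2. Call a block *active* if the chain reads $w$ or $w'$ on it and the next state is 1. Both words start with 1. Hence replacing one by the other in an active block changes neither the set of active blocks nor the transition probabilities elsewhere.

Let $\mathcal G$ be generated by the path $(\theta_t,\dots,\theta_u)$ with every active block overwritten by $w$. Let $L$ be the number of active blocks, and let $z_j$ indicate that the $j$th of them reads $w'$. Given $\mathcal G$, the $z_j$ are independent with mean $p(w')/(p(w)+p(w'))\in(0,1)$.

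By (A2), there is $k$ with the following property. Given the history up to the start of any block, the block $k$ places later is active with probability bounded below. Consider every $(k+1)$th block and compare with a binomial variable. We obtain $c_1>0$, independent of $h$, such that $P_{t,l}(L<c_1M)\le Ce^{-cM}$.

By Lemma 2.1, applied at times $t$ and $t_2$, the event
$$\mathcal E=\big\{L\ge c_1M,\ \ \|\Psi_{t_1,t}-e^{s_0\bar B}\|\le h,\ \ \|\Psi_{u,t_2}-1_n\bar\nu\|\le h\big\}$$
has probability at least $1-\varepsilon_t$. It belongs to $\mathcal G$, since neither product uses a factor from the window.

Step 3. Given $\mathcal G$, the $j$th active block, starting at time $s_j$, contributes the factor $A_w(s_j)+z_j\Delta(s_j)$. Thus $F=y\Psi_{u,t}x$ has the form in Lemma 5.1. Stochastic matrices have norm one, so
$$|F_\Lambda|\le6|x|(C_1a_t^m)^{|\Lambda|}\le(C_1a_t^m)^{|\Lambda|-1}.\tag{5.2}$$
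Since $Ma_t^m\le h$, it follows that
$$\sum_{|\Lambda|\ge2}2^{|\Lambda|}|F_\Lambda|\le\sum_{k\ge2}\frac{(2M)^k}{k!}(C_1a_t^m)^{k-1}\le2M(e^{2C_1h}-1).\tag{5.3}$$

Every product of stochastic factors over part of the window is $I+O(h)$. On $\mathcal E$, therefore,
$$F_{\{j\}}=a_{s_j}^m\big(\bar\nu Ye^{s_0\bar B}x+(O(h)+o(1))|x|\big).$$
For small $h$ and large $t$, (2.1), (5.1), and (5.2) give $c_2\le|F_{\{j\}}|\le1$, with $c_2>0$ independent of $h$. So Lemma 5.1 applies with some $q\in[1/2,1)$ independent of $h$.

Step 4. On $\mathcal E$ we obtain
$$|E_{t,l}[e^{\mathrm iF}\mid\mathcal G]|\le\exp\big\{M\big(c_1\log q+2(e^{2C_1h}-1)\big)\big\}.$$
Fix $h$ so small that the coefficient of $M$ is negative. Since $M\ge c/a_t$, the proposition follows. ∎

*Proof of Theorem* 3.2. We run (1.1) from the frequency $x$ until it reaches the annulus. Let $X_t=\Psi_{t,0}x$, so that $\nu x=\nu_tX_t$. Fix a large $t_0$ and define
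$$\tau=\min\{t\ge t_0:[X_t]\le R_t\}.$$
This is a bounded stopping time, because $X_t$ is bounded and $R_t\to\infty$.

By (2.1), $R_t\le Ce^{C\sigma_t}$. Combining this with (2.2), we get for large $[x]$
$$\sigma_\tau\ge c\log[x].\tag{5.4}$$
In particular $\tau>t_0$, and so $[X_\tau]\ge(1-Ca_{\tau-1})R_{\tau-1}\ge R_\tau/4$. The strong Markov property and Proposition 5.2 yield
$$|Ee^{\mathrm i\nu x}|\le CEe^{-c/a_\tau}.\tag{5.5}$$

If $a_t=o(t^{-1/2})$, then $a_t\sigma_t\to0$. By (5.4) and (5.5), the Fourier transform decays faster than every power of $[x]$, which gives a $C^\infty$ density. If $\sum a_t^2<\infty$, monotonicity of the profile gives $ta_t^2\to0$. This proves (i).

For (ii), use $1/a_t\ge c\sigma_t^{\gamma/(1-\gamma)}$ when $\gamma<1$, and $1/a_t\ge ce^{c\sigma_t}$ when $\gamma=1$. ∎

## 6. Continuity of the density

For slowly decreasing step sizes, (5.5) does not give an integrable bound. We instead smooth the law of $\nu_t$, transport it back to a fixed large time $t_0$, and compare successive values of $t$. In this section $a_t=o(1/\log t)$, so that $\sum_t\varepsilon_t<\infty$.

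### 6.1. Transport and smoothing

Let $\mu_{t,l}$ be the law of $\nu_t$ under $P_{t,l}$, and let $\mu_t=(\mu_{t,l})_{l\le N}$. For an $N$-tuple $f$ of finite signed measures on $\Pi$, let $(Q_tf)_l$ be the image of $\sum_jp_{lj}f_j$ under $y\mapsto y(I+a_tB_l)$. With $Q_{s,t}=Q_s\cdots Q_{t-1}$, we have $\mu_s=Q_{s,t}\mu_t$ and
$$\widehat{(Q_{s,t}f)_l}(x)=E_{s,l}\,\hat f_{\theta_t}(\Psi_{t,s}x).\tag{6.1}$$

We identify absolutely continuous measures with their densities and read inequalities componentwise. The operators $Q_t$ are positive. They preserve continuity and support in $\Sigma_4$. For $t\ge t_0$ they at most double the supremum norm, since their Jacobians tend to one. Let $\mathbb I$ be the tuple whose components all equal the indicator of $\Sigma_4$.

Let $Z$ be a standard Gaussian vector in $V^T$. Define a real kernel $k_t$ on $V$ by
$$\hat k_t(x)=P\big([x+a_t^{-1/2}Z]\le R_t\big).$$
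This is the indicator of a ball convolved with a Gaussian. Since $a_tR_t^2\ge\delta^2/a_t$, Fourier inversion and Gaussian tail bounds give
$$|k_t(v)|\le CR_t^{n-1}e^{-|v|^2/(2a_t)},\tag{6.2}$$
$$1-\hat k_t(x)\le\varepsilon_t\quad\text{if }[x]\le R_t/2,\qquad\hat k_t(x)\le Ce^{-ca_t[x]^2}\quad\text{if }[x]\ge2R_t.\tag{6.3}$$
For the same reason,
$$\int_{|x|\ge R_t/2}e^{-ca_t|x|^2}dx\le\varepsilon_t.\tag{6.4}$$
Fix a continuous function $\chi$ with $1_{\Sigma_3}\le\chi\le1_{\Sigma_4}$, and set $\Gamma_tf=\chi\cdot(f*k_t)$.

Consider a finite or infinite sequence $f_{t_0},f_{t_0+1},\dots$ of tuples of positive measures with $f_s=Q_sf_{s+1}$. We call it *tame* if every component of $f_s$ has

- total mass at most $C$;
- mass at most $\varepsilon_s$ outside $\Sigma_2$;
- Fourier transform of modulus at most $\varepsilon_s$ on $R_s/4\le[x]\le4R_s$.

By Proposition 5.2, the sequence $\{\mu_s\}$ is tame.

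**Lemma 6.1.** *A tame sequence satisfies*
$$|\Gamma_sf_s-f_s*k_s|\le\varepsilon_s,\qquad|Q_s\Gamma_{s+1}f_{s+1}-\Gamma_sf_s|\le\varepsilon_s\mathbb I.\tag{6.5}$$
*The constants depend on the sequence only through those in the definition.*

*Proof.* The first difference vanishes on $\Sigma_3$. Outside $\Sigma_3$, it is bounded by (6.2) and the two mass bounds.

The second difference vanishes outside $\Sigma_4$. By the first bound, it remains to estimate $Q_s(f_{s+1}*k_{s+1})-f_s*k_s$. The Fourier transform of its $l$th component is
$$\hat f_{s,l}(x)\big(\hat k_{s+1}((I+a_sB_l)x)-\hat k_s(x)\big).$$
On the annulus $R_s/4\le|x|\le4R_s$, the first factor is at most $\varepsilon_s$ in modulus. By (6.3), the second factor is at most $\varepsilon_s$ for smaller $|x|$, and at most $Ce^{-ca_s|x|^2}$ for larger $|x|$. By (6.4), the integral of the modulus is at most $\varepsilon_s$. Fourier inversion completes the proof. ∎

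### 6.2. A uniform bound

Along a single path, transport contracts volume and so magnifies the errors in (6.5). The next lemma shows that the magnification stays bounded after averaging over paths.

**Lemma 6.2.** *The numbers $b_t=\max_l\sup_y(Q_{t_0,t}\mathbb I)_l(y)$ are bounded.*

*Proof.* Enlarge $T$ so that $T\ge T_{1/6}$. Given a large $t$, let $t'$ be the last time with $\sigma_t-\sigma_{t'}\ge T$. Then $t_0\le t'<t$ and $\sigma_t-\sigma_{t'}\le T+1$.

Let $\psi$ be the convolution of $2\cdot1_{\Sigma_5}$ with the centered Gaussian on $V$ of covariance $a_tI$. Then $\psi\ge1_{\Sigma_4}$, and the mass of $\psi$ outside $\Sigma_6$ is at most $\varepsilon_t$. Also $|\hat\psi(x)|\le Ce^{-a_t[x]^2/2}$.

Put $f_s=Q_{s,t}(\psi,\dots,\psi)$ for $t_0\le s\le t'$. Its $l$th component is the mixture, with weight $\psi(y)\,dy$, of the laws of $y\Psi_{t,s}$ under $P_{s,l}$. By Lemma 2.1(ii), Proposition 5.2, and $a_t\le2a_s$, this sequence is tame with constants independent of $t$.

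By (2.1), (2.2), and (6.1), we have $|\hat f_{t',l}(x)|\le Ce^{-ca_{t'}[x]^2}$. Hence (6.3) and (6.4) give $|f_{t'}-f_{t'}*k_{t'}|\le\varepsilon_{t'}$. Now $Q_{t',t}\mathbb I\le f_{t'}$, and $Q_{t',t}\mathbb I$ is supported in $\Sigma_4$. The first bound in (6.5) therefore yields
$$Q_{t',t}\mathbb I\le\Gamma_{t'}f_{t'}+\varepsilon_{t'}\mathbb I.$$

Apply $Q_{t_0,t'}$ to this inequality, and use the identity
$$Q_{t_0,t'}\Gamma_{t'}f_{t'}=\Gamma_{t_0}f_{t_0}+\sum_{s=t_0}^{t'-1}Q_{t_0,s}\big(Q_s\Gamma_{s+1}f_{s+1}-\Gamma_sf_s\big).$$
The first term on the right is bounded by $C\sup|k_{t_0}|$. Positivity and (6.5) then give
$$b_t\le C+\sum_{s=t_0}^{t-1}\varepsilon_sb_s.$$
After increasing $C$, this also holds for the finitely many remaining $t$. Since $\sum\varepsilon_s<\infty$, Gronwall's inequality proves the lemma. ∎

*Proof of Theorem* 3.1. The functions $\varphi_t=Q_{t_0,t}\Gamma_t\mu_t$ are continuous and supported in $\Sigma_4$. By Lemmas 6.1 and 6.2, $|\varphi_{t+1}-\varphi_t|\le\varepsilon_tb_t\le C\varepsilon_t$. So they converge uniformly to a continuous tuple $\varphi$.

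It remains to identify $\varphi$. Since $\mu_t$ is carried by $\Sigma_1$, (6.2) shows that $\Gamma_t\mu_t-\mu_t*k_t$ has $L^1$ norm at most $\varepsilon_t$. For fixed $x$, the vectors $\Psi_{t,t_0}x$ are bounded. Thus (6.1) and (6.3) give $\hat\varphi_{t,l}(x)\to\hat\mu_{t_0,l}(x)$, and $\varphi$ is the density of $\mu_{t_0}$.

Hence $\mu_0=Q_{0,t_0}\mu_{t_0}$ has continuous densities. The law of $\nu$ is a mixture of its $N$ components. ∎

## 7. Sharpness of the two orders

Following the idea of Erdős [6], we keep the Fourier transform large along a geometric sequence of frequencies. Here the resonance is produced by rounding the coefficients.

*Proof of Theorem* 3.3. Step 1. We may assume $\alpha_t\le1/2$. Let $\rho_t=\alpha_t\prod_{s<t}(1-\alpha_s)$, so that $\alpha_t=\rho_t/\sum_{s\ge t}\rho_s$. Denote
$$I_k=\{t:2^{-k-1}<\rho_t\le2^{-k}\},\qquad n_k=|I_k|,\qquad\bar n_k=\max_{i\le k}n_i.$$
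We have $\rho_{s+1}\le e^{-\alpha_s}\rho_s$. If $I_k$ is nonempty and $t=\max I_k$, it follows that
$$n_k\le1+1/\alpha_t,\qquad k+1\ge t\alpha_t.$$
Hence $\bar n_k=o(k)$ in case (i), and $\bar n_k=o(\log k)$ in case (ii). Choose nondecreasing positive integers $j_k\to\infty$ such that $j_k\bar n_k$ satisfies the same estimate.

For $t\in I_k$, let $r_t$ be $\rho_t$ rounded up to a multiple of $2^{-k-j_k}$. Then $r_t\le2^{-k}$ and $1\le r_t/\rho_t\le1+2^{1-j_k}$. The step sizes (3.2) therefore satisfy
$$a_t=\alpha_t\big(1+O(2^{-j_k})\big),\qquad t\in I_k.\tag{7.1}$$
It suffices to study $Z=\sum_tr_tz_t$.

Step 2. For an integer $b\ge1$, let $U_b=\exp(2\pi\mathrm i2^bZ)$ and
$$c_b=EU_b=\prod_t\big(\tfrac23+\tfrac13e^{2\pi\mathrm i2^br_t}\big).$$
If $t\in I_k$ and $k\le b-j_b$, then $2^br_t$ is an integer, so $U_b$ does not depend on $z_t$. Every factor has modulus at least $1/3$, and also at least $\exp(-C4^br_t^2)$. Thus
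$$|c_b|\ge\exp\Big(-Cj_b\bar n_b-C\sum_{k>b}4^{b-k}n_k\Big).\tag{7.2}$$

In case (i), this gives $|c_b|\ge2^{-o(b)}$. A Hölder continuous density on a compact interval has a polynomially decaying Fourier transform. This proves (i).

Step 3. In case (ii), (7.2) gives $|c_b|\ge b^{-o(1)}$. Define
$$W_M(\xi)=\frac1M\sum_{b=M+1}^{2M}\frac{\bar c_b}{|c_b|}e^{2\pi\mathrm i2^b\xi}.$$
Then $EW_M(Z)\ge M^{-o(1)}$.

Let $L=\lceil2\log_2M\rceil$ and $M<b,b'\le2M$. Deleting from $Z$ the terms in the sets $I_k$ with $k>b+L$ changes $U_b$ by at most
$$2\pi\sum_{k>b+L}2^{b-k}n_k=O(1/M).$$
The truncated variable is independent of $U_{b'}$ if $b'\ge b+L+j_{2M}$. Consequently, $W_M(Z)$ has variance $O(M^{-1}\log M)$, and
$$P\big(|W_M(Z)|\le M^{-1/4}\big)\le M^{-1+o(1)}.$$

On the other hand, $\int_0^1|W_M|^2d\xi=1/M$. So the set where $|W_M|>M^{-1/4}$ has measure at most $M^{-1/2}$ in each unit interval.

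Apply the Borel–Cantelli lemma along $M=2^i$. The set of $\xi$ with $|W_{2^i}(\xi)|>2^{-i/4}$ for all large $i$ is Lebesgue null, and it contains $Z$ almost surely. This proves (ii). ∎

*Remark* 1. If $\alpha_t=t^{-\gamma}$ with $0<\gamma<1/2$, we may take $j_k=\lceil(k+1)^\eta\rceil$ for a small $\eta>0$. By (7.1), $a_t-t^{-\gamma}$ then decays faster than every power of $t$. So the example in (i) can be eventually decreasing and satisfy (D).

## 8. Applications to gossip and token scheduled averaging

### 8.1. Pairwise gossip

Suppose that each mode $l$ involves one pair $\{i,j\}$ of agents:
$$B_l=u_lv_l,\qquad u_l=\beta_le_i-\beta_l'e_j,\qquad v_l=(e_j-e_i)^T,$$
where $\beta_l,\beta'_l\ge0$ are not both zero.

**Theorem 8.1.** *For this model, assume* (A1), (A2), *and* (D). *Suppose that all $p_{ll}>0$, that the union graph is strongly connected, and that $a_t=o(1/\log t)$.*

(i) *If $\bar\nu B_l=0$ for all $l$, then $\nu=\bar\nu$ almost surely.*

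(ii) *Otherwise, $\nu$ has a continuous density on $\Pi$. The density is $C^\infty$ if $a_t=o(t^{-1/2})$.*

*Proof.* Part (i) follows from $\bar\nu\Psi_{t,0}=\bar\nu$. For (ii), we verify (H).

If $\bar\nu u_l\ne0$, then $v_l\in\bar\nu\mathfrak g$. At least one mode has this property.

Suppose instead that $\bar\nu u_l=0$. Since $\bar\nu$ has positive entries, $\beta_l$ and $\beta_l'$ are both positive. Also $\bar\nu[Y,B_l]=\bar\nu YB_l$, so $\bar\nu\mathfrak g$ is invariant under $B_l$. Assume that $v_k\in\bar\nu\mathfrak g$ and that the pairs of $k$ and $l$ meet. Then $v_ku_l\ne0$, and $v_kB_l=(v_ku_l)v_l$ shows that $v_l\in\bar\nu\mathfrak g$.

By connectivity, $\bar\nu\mathfrak g$ contains all the $v_l$, and these span $V$. ∎

*Remark* 2. Condition (K) would not suffice here. Take three agents and four independent equiprobable modes with unit weights: the two one-way links between agents 1 and 2, and the symmetric links $\{1,3\}$ and $\{2,3\}$. Then $\bar B$ acts on $V$ as $-3/4$, and every $\bar\nu B_l$ is a multiple of $(e_1-e_2)^T$. Thus (K) fails, while (H) holds.

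### 8.2. A token with local counters

We consider the noiseless form of the rule [8, (8.1)] on an undirected graph $G$ with $n$ nodes. The token position $\theta_t$ is a Markov chain with $p_{ij}>0$ exactly when $i$ and $j$ are adjacent, written $i\sim j$. The counter $\kappa_t^i$ equals a fixed nonnegative integer plus the number of visits to $i$ at times $1,\dots,t$.

When $\theta_t=i$, node $i$ broadcasts, and the update matrix is
$$A_t=I+a_{\kappa_t^i}H_i,\qquad H_i=\sum_{j\sim i}e_j(e_i-e_j)^T.$$
The step size now depends on the whole past. We handle this with exchanges that preserve the counters.

**Theorem 8.2.** *Let $G$ be connected and nonbipartite. Suppose that $0<a_k<1$ and $a_k\sim k^{-\gamma}$, where $1/2<\gamma\le1$. Then $A_t\cdots A_0\to1_n\nu$ almost surely, and $\nu$ has a $C^\infty$ density on $\Pi$.*

*Proof.* Step 1. The chain satisfies (A2). As a reference model for large times, take (1.1) with $B_i=\pi_i^{-\gamma}H_i$.

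The span of the loop sums contains $B_i+B_j$ whenever $i\sim j$. An alternating sum along an odd closed walk shows that it contains each $B_i$. Moreover,
$$\bar\nu B_ix=\pi_i^{-\gamma}\sum_{j\sim i}\bar\nu(j)(x_i-x_j),$$
where the entries $\bar\nu(j)$ are positive. By the maximum principle, these expressions all vanish only for constant $x$. So the vectors $\bar\nu B_i$ span $V$, and so do the vectors $\bar\nu[B_i,\bar B]=\bar\nu B_i\bar B$. By bilinearity, finitely many vectors $\bar\nu[S_\omega,S_{\omega'}]$ span $V$.

Step 2. Call a time $s$ *$\eta$-good* if $|\kappa_s^i/s-\pi_i|\le\eta$ for all $i$. Apply the Poisson equation and Azuma's inequality to the visit counts, as in Appendix A. This gives two bounds:

- all times $s\ge t$ are $(\eta/2)$-good, except with probability $Ce^{-ct}$;
- given the history up to an $(\eta/2)$-good time $t$, all times $s\ge t$ are $\eta$-good, except with probability $Ce^{-ct}$.

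Both exceptional probabilities are at most $\varepsilon_t$.

At large $\eta$-good times, $A_s=I+a_s(B_{\theta_s}+O(\eta))$. By telescoping, a product over such times with $\sigma_u-\sigma_t\le T$ differs from the reference product by $O(\eta T)$. Hence parts (i) and (ii) of Lemma 2.1 hold given the history up to an $(\eta/2)$-good time, provided $\eta$ is small in terms of $h$ and $T$. Part (iii) follows as in Appendix A, since the probability that $t$ is good tends to one.

Step 3. We apply the proof of Proposition 5.2 with $m=2$ and the pairs $(w,w')=(\omega\omega',\omega'\omega)$ from Step 1.

The two words visit each node equally often. An exchange therefore alters no factor outside its block, and the counters at the starts of blocks are $\mathcal G$-measurable. In particular, $F$ is still multilinear given $\mathcal G$.

The $k$th visit to a given node within the block uses the same step size in both words. So the first order terms cancel exactly. For a block starting at an $\eta$-good time $s$, this gives
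$$\Delta(s)=a_s^2\big([S_\omega,S_{\omega'}]+O(\eta)+o(1)\big).$$

Add to $\mathcal E$ the $\mathcal G$-measurable requirement that all blocks start at $\eta$-good times. Choose $\eta\le h$ small enough for Step 2. On $\mathcal E$, all factors in the window are $I+O(a_t)$, so Steps 3 and 4 of that proof apply unchanged. Thus Proposition 5.2 holds given the history up to any $(\eta/2)$-good time $t$.

Step 4. Each node uses each step size index at most once, so
$$\sum_{s<t}\|A_s-I\|\le C(1+\sigma_t).$$
Since $H_i^2=-H_i$ and $\sup_ka_k<1$, the inverses of the $A_s$ are uniformly bounded. Hence $[X_t]\ge ce^{-C\sigma_t}[X_0]$.

Define $\tau$ as in the proof of Theorem 3.2. Then (5.4) holds, so $\tau\ge t(x)$ for a deterministic time $t(x)$ with $\sigma_{t(x)}\ge c\log[x]$. The time $\tau$ is $(\eta/2)$-good except with probability $Ce^{-ct(x)}$. When it is good, $A_{\tau-1}=I+O(a_\tau)$, and so $X_\tau$ lies in the annulus.

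Step 3 now gives $|Ee^{\mathrm i\nu x}|\le\varepsilon_{t(x)}$. Because $\gamma>1/2$, this decays faster than every power of $[x]$. ∎

## 9. Concluding remarks

Under (A1)–(A4), finite valued switching gives the consensus weights a continuous density when $a_t=o(1/\log t)$, and a smooth one when $a_t=o(t^{-1/2})$.

Some cases remain undecided. We do not settle the existence of a density when $a_t\asymp1/\log t$, or its smoothness when $a_t\asymp t^{-1/2}$. The counterexamples perturb the profile, so the density may still be smooth for the exact powers $t^{-\gamma}$ with $\gamma<1/2$.

For general matrices, it can also happen that $\bar\nu\mathfrak g\ne V=\bar\nu\mathfrak g^+$. The missing directions would then have to come from higher order terms of the loop products. An exact criterion for this case is open.

## Appendix A.

*Proof of Lemma* 2.1. It suffices to prove (i) and (ii) for large $t$.

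(i) Solve the Poisson equation $B_l-\bar B=G_l-\sum_kp_{lk}G_k$. Then $B_{\theta_s}-\bar B$ equals $G_{\theta_s}-G_{\theta_{s+1}}$ plus a bounded martingale difference. Denote
$$\Xi_u=\sum_{s=t}^{u-1}a_s(B_{\theta_s}-\bar B),\qquad\sigma_u-\sigma_t\le T.$$
By (2.1), the sum has $O(1/a_t)$ terms, and $a_{s+1}-a_s=o(a_t)$ uniformly in this range. Summation by parts shows that $\Xi_u$ equals $o(1)$ plus a martingale with increments $O(a_t)$. For fixed $\eta>0$, the maximal form of Azuma's inequality gives $\max_u\|\Xi_u\|\le\eta$ with probability at least $1-\varepsilon_t$.

We have
$$\Psi_{u,t}=I+\sum_{s=t}^{u-1}a_s\bar B\Psi_{s,t}+\Xi_u\Psi_{u,t}-\sum_{s=t}^{u-1}\Xi_{s+1}(\Psi_{s+1,t}-\Psi_{s,t}).$$
On the above event, the last two terms are $O(\eta)$. The matrices $e^{(\sigma_u-\sigma_t)\bar B}$ satisfy the same equation with those terms replaced by $O(a_t)$. Gronwall's inequality gives (i) when $\eta$ is small.

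(ii) Choose $T_h$ such that $\|e^{s\bar B}-1_n\bar\nu\|\le h/2$ for $s\ge T_h$. Let $u_0$ be the first time with $\sigma_{u_0}-\sigma_t\ge T_h$, and apply (i) at $u_0$ with $h/2$. The bound extends to $u\ge u_0$ because
$$\Psi_{u,t}-1_n\bar\nu=\Psi_{u,u_0}(\Psi_{u_0,t}-1_n\bar\nu).$$

(iii) The convex hulls of the rows of $\Psi_{u,t}$ decrease with $u$. Their $\ell^1$ diameter is at most that for $\Psi_{u,s}$, for any $s\in[t,u]$. By (ii), the limiting diameter exceeds $2h$ with probability at most $\varepsilon_s$. Let $s\to\infty$ and then $h\to0$. The hulls almost surely shrink to a point, which is $\nu_t$. ∎

## Appendix B.

*Proof of Theorem* 3.4. Step 1. Let $A=I+aB_l$. For small $a$, the series for $\log A$ lies in $\mathfrak g^+$, so $A\mathfrak g^+A^{-1}=\mathfrak g^+$. Since $AYA^{-1}$ is rational in $a$, this identity holds whenever $A$ is invertible.

Thus $yA\mathfrak g^+=y\mathfrak g^+A$, and the dimension $r(y)=\dim y\mathfrak g^+$ is invariant under all the factors. The set
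$$\mathcal Z=\{y\in\Pi:r(y)\le r(\bar\nu)\}$$
is defined by the vanishing of minors, so it is algebraic and closed. It contains every $\bar\nu\Psi_{t,0}$, and hence their limit $\nu$.

Step 2. We show that $\mathcal Z\ne\Pi$. Choose $Y_1,\dots,Y_r\in\mathfrak g^+$ such that the vectors $\bar\nu Y_i$ form a basis of $\bar\nu\mathfrak g^+$. Since $\bar B$ is invertible on $V$, there is $v\in V$ with $v\bar B\notin\bar\nu\mathfrak g^+$.

For $y=\bar\nu+\eta v$, we have $y\bar B=\eta v\bar B$. So for small $\eta\ne0$, the vectors $yY_1,\dots,yY_r,y\bar B$ are independent. Hence $y\notin\mathcal Z$, which proves (i).

Step 3. Under the hypotheses of (ii), both $\mathfrak g$ and $\mathfrak g^+$ are generated by $B_1,\dots,B_N$. A proper algebraic subset of $\Pi$ is Lebesgue null. So (ii) follows from (i) and Theorem 3.1. ∎
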